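# Matching Histograms at the Cost of Their Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given sample access to $m$ histograms on $n$ bins, we want to find and draw the $k$ that lie closest to a target in $\ell_1$ distance, up to error $\varepsilon$. The HistSim algorithm of Macke, Zhang, Huang and Parameswaran does so with probability $1-\delta$, using on the order of $mn/\varepsilon^2$ samples. The best distance estimators save a factor $\ln n$. We present CertSim, which gives the same guarantees on every input with

$$O\big((K^*+m\ln(k/\delta)+kn)/\varepsilon^2\big)$$

expected samples. Here $K^*$ is the description length of a sign matrix that certifies the distances, and the algorithm is told neither this matrix nor its length. If the histograms lie near an unknown $r$-dimensional subspace, the product $mn$ becomes $r(m+n)$, up to a logarithm. We show that the general bound is optimal up to a constant for $K^*\le mn/\ln n$, in the worst case over description languages, and that the low-rank bound is optimal up to logarithms. We also give a polynomial-time algorithm for the low-rank case.

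## 1. Introduction

*Example: Store Data Exploration.* An analyst has one histogram per store, showing how its sales divide among thousands of products. She wants the ten stores that most resemble a flagship store. The stores serve different blends of a few kinds of customers, so the products that set one store apart from the flagship say much about the others. She does not know these blends, and some stores follow none of them.

Macke et al. [1] formalized such queries. Their main theorem (Theorem 2 there) states that HistSim selects approximately the right histograms and draws them accurately, with probability greater than $1-\delta$ on every input. We keep this conclusion and reduce the number of samples needed to reach it.

**The Need for Sharing.** HistSim learns each candidate separately, at a cost of order $n/\varepsilon^2$ when distances are nearly tied. One distance can be estimated with order $n/(\varepsilon^2\ln n)$ samples [2, 3, 4]. Combining these estimators with top-$k$ selection [5] gives the best bound we know from earlier work, about $mn/(\varepsilon^2\ln n)$. A test that sees only one candidate cannot do better in general, even when all the candidates happen to be identical (Lemma 4). Further progress requires moving information between candidates.

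**Key Research Challenges.**

*1. Using Structure without Trusting It.* A wrong guess about the collection must never cause a close candidate to be discarded.

*2. Paying for Structure Once.* Every candidate must be dealt with, including those that reveal a new pattern late in the search.

*3. Borderline Candidates.* A sequential test can linger on candidates near its threshold and still reject all of them, which makes no progress toward an answer.

**Our Contributions.** A lower bound on $\|p-q\|_1$ has a short proof, namely a sign vector $w$ for which $\langle w,p-q\rangle$ is large. Checking it takes $O(1/\varepsilon^2)$ samples. Upper bounds are expensive, but only about $k$ of them are needed. We build on this asymmetry.

*1. An Algorithm Governed by Certificates.* CertSim is correct on every input and attains the bound in the abstract, as well as a finer bound that depends on the gaps (Theorem 1). The table gives two consequences for $m=n$ and constant $k,\varepsilon,\delta$ (Corollary 1).

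| Collection | HistSim | Best separate estimation | CertSim |
|---|---|---|---|
| Near a subspace of constant dimension | $n^2$ | $n^2/\ln n$ | $n$ |
| Sets $\{j:p_i(j)\ge q(j)\}$ have VC dimension $d\ge2$ | $n^2$ | $n^2/\ln n$ | $n^{2-1/d}\ln n$ |

*2. A Polynomial-Time Variant.* CertSim takes exponential time in general. A spectral variant runs in polynomial time, is again correct on every input, and uses $\tilde O((r(m+n)+kn)/\varepsilon^2)$ samples on collections of rank $r$ (Theorem 2).

*3. Lower Bounds.* All three terms of the main bound are necessary, and so is $r(m+n)/\varepsilon^2$ up to a logarithm (Theorem 3). The same theorem shows that the order $mn/(\varepsilon^2\ln n)$ cannot be improved for unrestricted collections.

**Related Work.** Our tests combine testing by betting [6] with specialist experts [7]. Earlier low-rank learners [8] assume that the structure is present and control the average error. Section 6 gives details.

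**Outline.** Section 2 defines the problem. Section 3 presents and analyzes CertSim, Section 4 gives the polynomial-time variant, and Section 5 proves the lower bounds. Appendix A treats finite tables and rare candidates.

## 2. Problem Formulation

### 2.1 Histograms and Certificates

The *candidates* are unknown distributions $p_1,\dots,p_m$ on $[n]$, and the *target* $q$ is a known distribution. An algorithm repeatedly chooses a candidate and receives an independent sample from it. Let $N$ be the total number of samples. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/10$, and $c,C$ denote positive absolute constants.

| Symbol | Description |
|---|---|
| $\tau_i$ | the distance $\lVert p_i-q\rVert_1$ |
| $\tau_{(k)}$ | the $k$th smallest distance |
| $M^*$ | a fixed set of $k$ closest candidates |
| $\Delta_i$ | the gap $\max\{\varepsilon,\tau_i-\tau_{(k)}\}$ |
| $\Delta_G$ | $\min_{i\in G}\Delta_i$, for $G\subseteq[m]$ |
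| $u$ | the uniform distribution on the bins |

A *witness* is a vector $w\in\{\pm1\}^n$. Its *value* for candidate $i$ is $\langle w,p_i-q\rangle$. The value is at most $\tau_i$, with equality for $w=\operatorname{sign}(p_i-q)$. We take $\operatorname{sign}0=1$.

**Definition 1 (Certificate).** A matrix $W\in\{\pm1\}^{G\times n}$ is a *certificate* for a nonempty set $G\subseteq[m]$ if
$$\langle W_i,p_i-q\rangle\ge\tau_i-\Delta_i/24\qquad\text{for all }i\in G.$$

**Definition 2 (Code).** A *code* assigns a finite length $K(G,W)$ to each pair $(G,W)$, with $\sum 2^{-K(G,W)}\le1$. It may depend on the target and the parameters, but not on the candidates. We write $K(G)$ for the least length of a certificate for $G$, and $K^*=K([m])$.

Any prefix-free description language gives a code. Section 3.4 gives one code that covers several kinds of structure at once.

### 2.2 Guarantees and Problem Statement

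The output is a set $M$ of $k$ candidates, together with estimates $\hat p_i$ for $i\in M$. The two guarantees are those of [1].

**Guarantee 1 (Separation).** $\max_{i\in M}\tau_i-\tau_j<\varepsilon$ for every $j\notin M$.

**Guarantee 2 (Reconstruction).** $\|\hat p_i-p_i\|_1<\varepsilon$ for every $i\in M$.

It suffices to check Guarantee 1 for $j\in M^*\setminus M$. Indeed, either $M=M^*$, or $M^*\setminus M$ contains a closest candidate outside $M$.

**Problem 1 (Top-K-Similar).** Satisfy both guarantees with probability at least $1-\delta$ on every input, using as few samples as possible. We call such an algorithm *$\delta$-correct*.

We use the following deviation bound [1, Theorem 1]. The empirical distribution $\hat p$ of $s$ samples from $p$ satisfies
$$\Pr(\|\hat p-p\|_1\ge x)\le2^ne^{-sx^2/2}.\tag{1}$$

## 3. The CertSim Algorithm

### 3.1 Algorithm Outline

Stage 1 narrows an interval that contains $\tau_{(k)}$. Each step calls a subroutine, Sweep, which either finds $k$ candidates near or below a threshold, or rules out the remaining ones. Stage 2 learns fewer than $2k$ finalists.

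> **Algorithm 1: One run of CertSim.**
>
> **Stage 1.** Set $\mathit{lo}=-1$, $\mathit{hi}=2$, $F_{lo}=\emptyset$ and $F_{hi}=\{1,\dots,k\}$. While $\mathit{hi}-\mathit{lo}>\varepsilon/2$:
> 1. Set $\gamma=(\mathit{hi}-\mathit{lo})/3$, $\theta=\mathit{lo}+\gamma$ and $\zeta=\delta\varepsilon/(36\gamma)$.
> 2. Let $F=\mathrm{Sweep}(\theta,\gamma,\zeta)$.
> 3. If $|F|=k$, set $(\mathit{hi},F_{hi})=(\theta+\gamma,F)$. Otherwise set $(\mathit{lo},F_{lo})=(\theta,F)$.
>
> **Stage 2.** Using (1), learn each member of $F_{lo}\cup F_{hi}$ to error $\varepsilon/8$, with failure probability $\delta/(4k)$ each. Return the $k$ members whose estimates are closest to $q$, with those estimates.

The interval shrinks by a factor $2/3$ in either case. So $\gamma$ runs through $1,2/3,(2/3)^2,\dots$ and always exceeds $\varepsilon/6$. The values of $\zeta$ sum to at most $\delta/2$, and $-1\le\theta\le2$.

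### 3.2 Stage 1: Sweeping the Candidates

A sweep uses two operations.

**Audits.** Put $B=\lceil32(n\ln2+\ln(2m/\zeta))/\gamma^2\rceil$. To *audit* candidate $i$, draw $B$ fresh samples and *accept* $i$ if their empirical distribution is within $\theta+3\gamma/4$ of $q$. By (1), that distribution is within $\gamma/4$ of $p_i$ except with probability $\zeta/(2m)$. We then call the audit *accurate*.

Call $i$ *near* if $\tau_i\le\theta+\gamma/2$, and *far* otherwise. An accurate audit accepts every near candidate, and accepts only candidates with $\tau_i\le\theta+\gamma$.

**Bets.** A *bettor* is a tuple $e=(G,W,H,a)$. Here $(G,W)$ is a pair as in Definition 2, $H\subseteq G$, and $a\ge0$ is an integer whose *stake* $\lambda_a=2^a\gamma/128$ is at most $1/8$. At the start of a sweep, the bettor has weight
$$\mu_e=2^{-K(G,W)-|G|-a-1}.$$
These weights sum to at most $1$. The bettor is *awake* on the candidates in $H$.

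To *bet* on candidate $i$, draw $X\sim p_i$. For every awake bettor, compute
$$b_e=1+\lambda_a\big(W_i(X)-\langle W_i,q\rangle-\theta\big).$$
The bracket has absolute value at most $4$, so $b_e\in[1/2,3/2]$. Let $b$ be the $\mu$-weighted average of $b_e$ over the awake bettors. Replace each awake weight $\mu_e$ by $\mu_eb_e/b$. This update preserves the total weight.

> **Algorithm 2: Sweep$(\theta,\gamma,\zeta)$.** Initialize the weights and set $F=\emptyset$. For $i=1,\dots,m$, set the *wealth* $E_i=1$ and repeat the following *step* until $i$ is finished.
> - With probability $1/B$, audit $i$, add it to $F$ if it is accepted, and finish $i$.
> - Otherwise bet on $i$ and multiply $E_i$ by $b$. Finish $i$ if $E_i\ge2k/\zeta$.
>
> Return $F$ as soon as $|F|=k$, or when all candidates are finished.

The wealth restarts for every candidate, which keeps each test valid. The weights carry over, which lets candidates share information. The random audits handle borderline candidates, because time spent on near candidates produces acceptances at a fixed rate.

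**Lemma 1 (Sweep Correctness).** With probability at least $1-\zeta$, both of the following hold:

(a) every $i\in F$ has $\tau_i\le\theta+\gamma$;

(b) if $|F|<k$, then $F$ contains every $i\in M^*$ with $\tau_i\le\theta$.

*Proof.* There are at most $m$ audits, so all are accurate except with probability $\zeta/2$. This gives (a).

Suppose $\tau_i\le\theta$. Every witness then has value at most $\theta$ for $i$, so each $b_e$ has conditional mean at most $1$. The weights are determined before the sample is drawn, so $E_i$ is a nonnegative supermartingale. By Ville's inequality, it reaches $2k/\zeta$ with probability at most $\zeta/(2k)$. Take a union bound over $M^*$. Outside these events, every candidate in (b) is finished by an accurate audit and is accepted. ∎

**Lemma 2 (Sweep Cost).** Suppose $\theta\le\tau_{(k)}+\gamma$ and $\gamma\ge\varepsilon/6$. For every partition $\mathcal G$ of $[m]$, the expected number of samples in the sweep is
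$$O\left(kB+\sum_{G\in\mathcal G}\frac{K(G)+|G|\ln(k/\zeta)+\ln(\Delta_G/\varepsilon)}{\max\{\gamma,\Delta_G\}^2}\right).$$

*Proof.* Given the past, a step draws at most $2$ samples in expectation, so it suffices to count steps. Their number has mean at most $mB$, which justifies optional stopping below.

*Near candidates.* Each step on a near candidate produces an acceptance with conditional probability at least $1/(2B)$. There are at most $k$ acceptances. So the expected number of such steps is at most $2kB$.

*Far candidates.* Fix $G\in\mathcal G$. Let $W$ be a shortest certificate for $G$, and let $H$ be the set of far members of $G$. For $i\in H$, put $x=\tau_i-\theta>\gamma/2$. Then
$$\tau_i-\tau_{(k)}\le x+\gamma<3x,\qquad \varepsilon\le6\gamma<12x,$$
so $\Delta_i\le12x$. Consequently
$$\langle W_i,p_i-q\rangle-\theta\ \ge\ x-\Delta_i/24\ \ge\ x/2\ \ge\ g:=\max\{\gamma/4,\ \Delta_G/24\}.$$

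Choose $a$ with $g/64<\lambda_a\le g/32$. This is possible because $\gamma/4\le g\le1/4$, and it gives $a\le\log_2(4g/\gamma)\le\log_2(\Delta_G/\varepsilon)$. Consider the bettor $e=(G,W,H,a)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every bet on $H$ satisfies
$$\mathbb E[\ln b_e\mid\text{past}]\ \ge\ \lambda_ag-16\lambda_a^2\ \ge\ g^2/128.\tag{2}$$

The final weight of $e$ is its initial weight times $\prod b_e/\prod_{i\in H}E_i$, where the first product runs over all bets on $H$. This weight is at most $1$, and every $E_i$ is at most $3k/\zeta$. Hence, on every execution,
$$\sum_{\text{bets on }H}\ln b_e\ \le\ (K(G)+|G|+a+1)\ln2+|G|\ln(3k/\zeta).\tag{3}$$

By (2) and optional stopping, the expected number of bets on $H$ is at most $128/g^2$ times the right side of (3). At most $|G|$ further steps on $H$ are audits. Summing over $G$ completes the proof. ∎

### 3.3 Stage 2 and Overall Proof of Correctness

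A run that makes an early mistake could be slow. To control the unconditional expectation, we use parallel simulation as in [9]. CertSim consists of independent runs $j=1,2,\dots$ of Algorithm 1. Run $j$ uses confidence parameter $\delta/4^j$ and draws its $t$th sample at time $2^jt$. The first run to finish supplies the output.

**Theorem 1.** For every code, CertSim is $\delta$-correct. On every input, and for every partition $\mathcal G$ of $[m]$,
$$\mathbb EN=O\left(\sum_{G\in\mathcal G}\big(K(G)+|G|\ln(k/\delta)\big)\frac{\ln^2(e\Delta_G/\varepsilon)}{\Delta_G^2}+\frac{k\,(n+\ln(m/\delta))}{\varepsilon^2}\right).\tag{4}$$
In particular,
$$\mathbb EN=O\left(\frac{K^*+m\ln(k/\delta)+kn}{\varepsilon^2}\right).\tag{5}$$

*Proof.* First consider one run with parameter $\delta$. Call it *good* if every sweep satisfies the conclusions of Lemma 1 and all Stage 2 estimates have error at most $\varepsilon/8$. The run is good with probability at least $1-\delta$.

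*Step 1: Invariants.* As long as all sweeps satisfy Lemma 1, two statements hold:

- $F_{hi}$ consists of $k$ candidates with distances at most $\mathit{hi}$.
- $F_{lo}$ has fewer than $k$ members and contains every $i\in M^*$ with $\tau_i\le\mathit{lo}$.

The second statement implies $\mathit{lo}<\tau_{(k)}$. The next sweep therefore meets the hypotheses of Lemma 2.

*Step 2: Guarantees.* In a good run, Guarantee 2 is immediate. Since the $k$ members of $F_{hi}$ are finalists, $\max_{i\in M}\tau_i\le\mathit{hi}+\varepsilon/4$. Let $j\in M^*\setminus M$. If $j$ is a finalist, then $\tau_j\ge\max_{i\in M}\tau_i-\varepsilon/4$. Otherwise $\tau_j>\mathit{lo}\ge\mathit{hi}-\varepsilon/2$. Guarantee 1 holds in both cases.

*Step 3: Cost of a good run.* We sum Lemma 2 over the sweeps, using
$$\ln(k/\zeta)=O\big(\ln(k/\delta)+\ln(6\gamma/\varepsilon)\big).$$
Fix $G$ and put $\Lambda=\ln(e\Delta_G/\varepsilon)\ge1$. There are $O(\Lambda)$ sweeps with $\gamma\le\Delta_G$, and $G$ contributes
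$$O\big((K(G)+|G|\ln(k/\delta))\,\Lambda/\Delta_G^2\big)$$
to each. Its contributions for $\gamma>\Delta_G$ decay geometrically, and their sum obeys the same bound. The terms $kB$ also decay geometrically as $\gamma$ grows. Together with Stage 2, they give the last term of (4). Thus the run's sample count, multiplied by the indicator that the run is good, has expectation at most the right side of (4). Call this bound $T$.

*Step 4: Combining the runs.* All runs are good except with probability $\sum_j\delta/4^j<\delta$, so CertSim is $\delta$-correct. At most $t$ samples are drawn by time $t$. If run $j$ is the first good run and needs $N_j$ samples, then $N\le2^jN_j$. Replacing $\delta$ by $\delta/4^j$ multiplies $T$ by $O(j)$. Independence now gives
$$\mathbb EN\le\sum_{j\ge1}4^{-(j-1)}\,2^j\,O(jT)=O(T).$$

For (5), take $\mathcal G=\{[m]\}$, so that $\Delta_G=\varepsilon$, and use $k\ln(m/\delta)\le m+k\ln(k/\delta)$. ∎

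### 3.4 Collections with Short Certificates

**Corollary 1.** Let $m,n\ge2$. There is a single code with the following properties. The integers $r,h,t\ge1$ and $d\ge2$ need not be known.

(a) If each $p_i$ is within $\ell_1$ distance $\Delta_i/100$ of a common $r$-dimensional subspace, then
$$K^*=O\Big(r(m+n)\min\big\{\ln(2r/\varepsilon),\ \ln(2+\min\{m,n\}/r)\big\}\Big).$$

(b) If some certificate has at most $h$ distinct rows, then $K^*=O(hn+m\ln(2h))$.

(c) If the bins can be ordered so that each row of some certificate changes sign at most $t$ times, then $K^*=O(n\ln n+mt\ln(2+n/t))$.

(d) If the sets $\{j:p_i(j)\ge q(j)\}$, $i\in[m]$, have VC dimension at most $d$, then $K^*=O((nm^{1-1/d}+m)\ln m)$.

*Proof.* A description names one of the formats below and its parameter, in $O(\ln(mn))$ bits, and then gives the data. One further format lists the matrix entry by entry.

(a) If $\|\tilde p_i-p_i\|_1\le\Delta_i/48$ for all $i$, then the rows $W_i=\operatorname{sign}(\tilde p_i-q)$ form a certificate, because
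$$\langle W_i,p_i-q\rangle\ge\|\tilde p_i-q\|_1-\|\tilde p_i-p_i\|_1\ge\tau_i-2\|\tilde p_i-p_i\|_1.$$
Let $\tilde p_i$ be the approximations in the subspace. They have $\ell_1$ norm at most $2$.

For the first bound, choose among them a basis of their span that has maximal volume. By Cramer's rule, every $\tilde p_i$ has coefficients in $[-1,1]$ in this basis. Put $\eta=\varepsilon/(300r)$. Round the coefficients to accuracy $\eta$, and round the basis vectors to an $\eta$-net of the $\ell_1$ ball of radius $2$. Such a net exists with $(6/\eta)^n$ points. Each row moves by at most $3r\eta=\varepsilon/100$, so the rounded rows still give a certificate. They take $O(r(m+n)\ln(2r/\varepsilon))$ bits.

For the second bound, add a tiny positive constant to all entries $\tilde p_i(j)-q(j)$. This shows that $W$ is the strict sign pattern of a matrix of rank at most $r+2$. It is therefore a sign pattern of $mn$ quadratic polynomials in $v=(r+2)(m+n)$ variables. If $mn\ge v$, Warren's theorem [10] bounds the number of these patterns by $(8emn/v)^v$. Otherwise list $W$ entry by entry.

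(b) List the distinct rows and one index for each candidate.

(c) List the ordering. For each row, list its first sign and the positions of its sign changes.

(d) Take $W_i=\operatorname{sign}(p_i-q)$. By Haussler's theorem [11], a family of VC dimension at most $d$ with pairwise Hamming distances at least $\alpha n$ has at most $e(d+1)(2e/\alpha)^d$ members. So among any $l\ge2$ rows, two differ in $O(nl^{-1/d})$ positions. Describe one of them by the two row indices and the set of differing positions, which takes $O((1+nl^{-1/d})\ln m)$ bits, and remove it. Sum over $l=m,\dots,2$ and add $n$ bits for the last row. ∎

The same formats apply to a subset $G$, after $O(|G|\ln(em/|G|))$ bits that name $G$. By (4), different parts of a collection may therefore have different structures. In particular, an arbitrary outlier costs only $O(n+\ln m)$ bits.

## 4. A Polynomial-Time Implementation

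There are exponentially many bettors. However, the correctness of Algorithm 1 uses only the conclusions of Lemma 1, so any sweep with those properties can be substituted. Here we propose witnesses by a singular value decomposition and then verify them.

Put $\ell=C\ln(mn/\zeta)$. The *spectral sweep* starts with active set $A=[m]$, $F=\emptyset$ and rank guess $\rho=1$. After every $\lceil\log_2m\rceil+1$ rounds, it replaces $\rho$ by $\min\{2\rho,n\}$. It returns as soon as $|F|=k$ or $A=\emptyset$. A round has three parts.

1. **Propose.** Let $s=\lceil C\rho\ell(1+n/|A|)/\gamma^2\rceil$. Draw $s$ samples from each active candidate, and let $f$ be their pooled empirical distribution. Put $\pi=(f+q+u)/3$ and $D=\operatorname{diag}(\pi)$. Draw $s$ more samples from each active candidate, giving a matrix $\hat P$ of empirical distributions. Let $\tilde Y$ be a best Frobenius approximation of rank at most $\rho$ to $\hat PD^{-1/2}$. Let $\tilde p_i$ be the rows of $\tilde YD^{1/2}$, and put $w_i=\operatorname{sign}(\tilde p_i-q)$.
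2. **Verify.** Estimate the value of each $w_i$ from $\lceil C\ell/\gamma^2\rceil$ fresh samples. Delete $i$ from $A$ if the estimate exceeds $\theta+\gamma/8$.
3. **Audit.** Audit $\min\{|A|,\lceil8(k+\ell)\rceil\}$ distinct, uniformly random active candidates, and delete them from $A$. Add the accepted ones to $F$.

Write $\|x\|_q^2=\sum_jx_j^2/(q(j)+1/n)$. The notation $\tilde O$ hides powers of $\ln(mn/(\varepsilon\delta))$.

**Theorem 2.** Algorithm 1 with the spectral sweep is $\delta$-correct and uses polynomially many arithmetic operations and singular value decompositions. Suppose every $p_i$ is within $c\varepsilon$, in the norm $\|\cdot\|_q$, of a common subspace of dimension $r\ge1$. Then, with probability at least $1-\delta$,
$$N=\tilde O\big((r(m+n)+kn)/\varepsilon^2\big).$$
The algorithm does not need to know $r$.

*Proof.* Each round deletes a candidate, so a sweep has at most $m$ rounds, each of polynomial cost. The conditional failure probabilities below are at most $(\zeta/(mn))^{10}$ when the constants are large enough. The exception is the audits, whose total failure probability is at most $\zeta/2$. A union bound therefore costs at most $\zeta$ per sweep.

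By Hoeffding's inequality, all verification estimates have error at most $\gamma/8$. A candidate with $\tau_i\le\theta$ is then never deleted by verification. With accurate audits, both conclusions of Lemma 1 follow. Steps 1 and 2 of the proof of Theorem 1 give correctness.

For the cost, we may assume $r\le n$. Consider a round with $\rho\ge r$. Put $a=|A|$, let $P$ be the matrix of active candidates, and let $\bar p$ be their average. The pooled sample has size at least $Cn\ell$, so Chernoff's bound gives $f(j)\ge\bar p(j)/2$ whenever $\bar p(j)\ge1/n$. Hence $\bar p\le6\pi$. Also $\pi(j)\ge1/(3n)$.

The noise matrix $Z=(\hat P-P)D^{-1/2}$ is a sum of independent centered matrices
$$Z_t=s^{-1}e_i(e_X-p_i)^{\mathsf T}D^{-1/2},$$
one for each sample $X\sim p_i$. They satisfy
$$\|Z_t\|\le\frac{2\sqrt{3n}}s,\qquad\Big\|\sum\mathbb EZ_tZ_t^{\mathsf T}\Big\|\le\frac{3n}s,\qquad\Big\|\sum\mathbb EZ_t^{\mathsf T}Z_t\Big\|\le\frac{6a}s.$$
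The matrix Bernstein inequality [12] states that if the summands have norm at most $R$ and both variance norms are at most $v$, then
$$\Pr(\|Z\|\ge x)\le(a+n)\exp\left(-\frac{x^2}{2v+2Rx/3}\right).$$
Since $s\ge\ell$, it gives $\|Z\|=O(\sqrt{(a+n)\ell/s})$.

Put $Y=PD^{-1/2}$. By hypothesis, some matrix $Y_0$ of rank at most $r$ has $\|Y-Y_0\|_F\le c\varepsilon\sqrt{3a}$. The optimality of $\tilde Y$ gives
$$\|\tilde Y-Y_0\|_F^2\le2\langle Z+Y-Y_0,\ \tilde Y-Y_0\rangle.$$
As $\tilde Y-Y_0$ has rank at most $2\rho$, it follows that
$$\|\tilde Y-Y\|_F\le2\sqrt{2\rho}\,\|Z\|+3\|Y-Y_0\|_F\le\gamma\sqrt{a/512}.$$
The last step uses the choice of $s$, the bound $\varepsilon<6\gamma$, and a small enough $c$.

Since $\sum_j\pi(j)=1$, Cauchy–Schwarz gives $\|\tilde p_i-p_i\|_1\le\|\tilde Y_i-Y_i\|_2$. So at most $a/8$ rows have $\ell_1$ error above $\gamma/8$. For each other far candidate, $w_i$ has value at least $\tau_i-\gamma/4>\theta+\gamma/4$, and verification deletes the candidate.

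Thus either verification halves $A$, or at least three quarters of the survivors are near. In the second case the audits exhaust $A$ or, by Hoeffding's inequality for sampling without replacement, find $k$ near candidates. The sweep therefore ends during the first block of rounds with $\rho\ge r$.

Up to that point $\rho\le2r$, there are $O(\ln(2m)\ln(2r))$ rounds, and each costs $\tilde O((r(m+n)+kn)/\gamma^2)$ samples. Summing over the sweeps and adding Stage 2 proves the bound. ∎

## 5. Lower Bounds

The proof has three parts. We construct priors on one candidate that are hard to tell apart, thin the distant prior until its members have short descriptions, and then place many independent copies in one collection.

### 5.1 Hard Candidates with Short Descriptions

**Lemma 3 (Matching Moments).** For each integer $L\ge1$, there are symmetric random variables $Z_0,Z_1\in[-1,1]$ whose first $2L$ moments agree and which satisfy
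$$\mathbb EZ_0^4,\ \mathbb EZ_1^4\le C/L^4,\qquad\mathbb E|Z_1|-\mathbb E|Z_0|\ge c/L.$$

*Proof.* Let $\varphi(t)=\sum_\nu\varphi_\nu e^{i\nu t}$ be the multiple of $(\sin(Lt/2)/\sin(t/2))^6$ that has mean $1$ on $[-\pi,\pi]$. It is a normalized cube of the Fejér kernel. So it has degree below $3L$, nonnegative coefficients, $\varphi(0)\ge L$, and
$$0\le\varphi(t)\le CL(1+L|t|)^{-6}.$$

Let $Z_0$ and $Z_1$ be $\sin t$, where $t$ has density $\varphi(t)(1\pm\cos6Lt)/(2\pi)$, with the plus sign for $Z_0$. For $0\le l\le2L$, the polynomial $\varphi(t)\sin^lt$ has degree below $6L$. Hence both densities integrate to $1$ and the moments agree. The decay of $\varphi$ gives the fourth-moment bound.

Finally, the expansion $|\sin t|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2lt}{4l^2-1}$ gives
$$\mathbb E|Z_1|-\mathbb E|Z_0|=\frac4\pi\sum_{\nu\text{ even}}\frac{\varphi_\nu}{(6L+\nu)^2-1}\ \ge\ \frac4{81\pi L^2}\cdot\frac{\varphi(0)+\varphi(\pi)}2\ \ge\ \frac cL.\qquad∎$$

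**Lemma 4 (Hard Priors).** There are constants $n_0,b_0,\varepsilon_0,c>0$ with the following property. Let $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, and let $b$ be an integer with $b_0\le b\le n/\ln n$. Then there are a number $\alpha$ with $0<\alpha=O(\varepsilon)$ and priors $\Pi_0,\Pi_1$ on distributions over $[n]$ such that:

- every $p$ in the support of $\Pi_0$ has $\|p-u\|_1\le\alpha$;
- $\Pi_1$ is supported on at most $2^b$ distributions, each with $\|p-u\|_1\ge\alpha+\varepsilon$;
- the laws of $s=\lfloor cb/\varepsilon^2\rfloor$ samples under the two priors are within $1/10$ in total variation.

*Proof.* Put $L=\lceil2\log_2n\rceil$ and $A=C_1\varepsilon L$. Choose the constant $C_1$ so that $\mathbb E|AZ_1|-\mathbb E|AZ_0|\ge\varepsilon$. Under hypothesis $\sigma\in\{0,1\}$, draw independent copies $x_1,\dots,x_n$ of $AZ_\sigma$, and set
$$U_j=(1+x_j)^2,\qquad p(j)=U_j\Big/\sum_lU_l.$$
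Note that $\mathbb Ex_j=0$ and $\mathbb Ex_j^4=O(\varepsilon^4)$.

*Distances.* Call $x$ *regular* if the averages of $x_j$, of $|x_j|-\mathbb E|x_j|$ and of $x_j^2$ all have absolute value at most $\varepsilon/20$. By Chebyshev's and Markov's inequalities, this has probability at least $0.99$ for suitable $n_0,\varepsilon_0$.

For regular $x$, the distance $\|U/n-u\|_1$ is within $3\varepsilon/20$ of $2\mathbb E|x_1|$, and normalization moves $U/n$ by at most $3\varepsilon/20$. So regular draws have the required distances, with $\alpha=2\mathbb E|AZ_0|+\varepsilon/2$.

*Indistinguishability.* Put $\nu=4s/n$. Given $U$, let the counts $Y_j$ be independent Poisson variables with means $\nu U_j$. Let $Q_\sigma$ be the law of one count under hypothesis $\sigma$, and put $a_0=\nu(1+A^2)$. Then
$$\frac{(\nu U_j-a_0)^2}{a_0}\le\frac{\nu A^2(2+A)^2}{1+A^2}\le5\nu A^2.$$
Poisson mass functions satisfy
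$$\sum_y\frac{\operatorname{Poi}_a(y)\operatorname{Poi}_{a'}(y)}{\operatorname{Poi}_{a_0}(y)}=e^{(a-a_0)(a'-a_0)/a_0}.$$
Expand the exponential. The first $L$ moments of $U_j$ agree under the two hypotheses, so
$$\sum_y\frac{(Q_0(y)-Q_1(y))^2}{\operatorname{Poi}_{a_0}(y)}\le4\sum_{l>L}\frac{(5\nu A^2)^l}{l!}\le4\cdot4^{-L}.$$
The last step holds because $\nu A^2=O(cL)$ and $c$ is small. By Cauchy–Schwarz, $Q_0$ and $Q_1$ are within $2^{-L}\le n^{-2}$ in total variation. The two laws of the vector $Y$ are thus within $1/n$.

*Thinning.* We now apply soft covering [13] under hypothesis 1. Let $f_U(y)=\Pr(Y=y\mid U)/\Pr(Y=y)$. The mutual information satisfies
$$\mathbb E\ln f_U(Y)\le\sum_j\mathbb E\,\mathrm{KL}(\operatorname{Poi}_{\nu U_j}\Vert\operatorname{Poi}_\nu)\le n\nu\,\mathbb E(U_1-1)^2=O(cb).$$
Since $\mathbb E[1/f_U(Y)]\le1$, the negative part of $\ln f_U(Y)$ has mean at most $1$. Put $R=2^b$. For small $c$ and large $b_0$, Markov's inequality gives
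$$\Pr\big(f_U(Y)>\sqrt R\big)\le0.005.$$

Draw $R$ independent copies of $U$, and replace the prior by the uniform distribution on them. To compare the resulting law of $Y$ with the original, split $f_U$ at the level $\sqrt R$. The lower part has second moment at most $\sqrt R$. The upper part has total mean at most $0.005$. The expected total variation distance is therefore at most $\frac12R^{-1/4}+0.005\le0.01$.

The expected fraction of irregular copies is also at most $0.01$. Fix a choice of copies for which this distance and this fraction sum to at most $0.02$. Remove the irregular copies to obtain $\Pi_1$. Condition hypothesis 0 on regularity to obtain $\Pi_0$. The resulting laws of $Y$ are within $0.03+1/n$.

For regular $x$, arranging the counts in random order gives independent samples from $p$. Their number is Poisson with mean at least $3s$. It is at least $s$ with probability $0.99$, since $s$ is large when $\varepsilon_0$ is small. Keeping the first $s$ samples gives total variation distance at most $0.05+1/n\le1/10$. ∎

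### 5.2 From One Candidate to a Collection

Let $N_i$ be the number of samples drawn from candidate $i$.

**Lemma 5 (Direct Sum).** In the setting of Lemma 4, take the target $u$. Let the collection consist of $k-1$ copies of $u$, then $m'\ge2$ independent draws from $\Pi_1$, and copies of one point mass in any remaining positions. Every $\delta$-correct algorithm has $\mathbb EN\ge m's/4$ on this random input.

*Proof.* Let $i$ be one of the $m'$ random candidates, and suppose it is drawn from $\Pi_0$ instead. If $i\notin M$, then $M$ contains a candidate at distance at least $\alpha+\varepsilon$, which violates separation. So the event $\{i\notin M,\ N_i\le s\}$ has probability at most $0.1$ on the modified input.

This event can be decided from $s$ samples of candidate $i$ by simulating the other candidates. By Lemma 4, it has probability at most $0.2$ on the original input.

On the original input, a correct output contains all $k-1$ copies of $u$, and hence at most one random candidate. Summing over the random candidates,
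$$\sum_i\Pr(N_i>s)\ge0.9(m'-1)-0.2m'\ge m'/4.\qquad∎$$

**Theorem 3.** There are constants $n_0,r_0,\varepsilon_0>0$ such that the following holds for $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $k\le m/4$.

(a) For each $2\le\kappa\le mn/\ln n$, there is a code such that every $\delta$-correct algorithm has
$$\mathbb EN=\Omega\left(\frac{\kappa+m\ln(k/\delta)+kn}{\varepsilon^2}\right)$$
on some input with $K^*\le\kappa$.

(b) For each integer $r_0\le r\le\min\{m/2,n\}$, every $\delta$-correct algorithm has
$$\mathbb EN=\Omega\left(\frac r{\varepsilon^2}\Big(\frac m{\ln r}+\frac n{\ln n}\Big)\right)$$
on some input whose candidates span at most $r$ dimensions.

*Proof.* It suffices to force each term on a separate input.

(b) Apply Lemma 5 on the first $r$ bins, with $m'=m-k+1$ and $b=\lfloor r/\ln r\rfloor$. Then apply it on all $n$ bins, with $m'=r-2$ and $b=\lfloor n/\ln n\rfloor$. Both collections have rank at most $r$.

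(a) By ignoring at most three bins, assume $4\mid n$. Take the target $u$. Let $w$ equal $1$ on half of the bins and $-1$ on the rest. Give length $2$ to the matrix whose rows all equal $w$.

Put $b=\lfloor(\kappa-2)/m\rfloor$. If $b\ge b_0$, also give length at most $mb+2$ to every matrix whose rows have the form $\operatorname{sign}(p-u)$ with $p$ in the support of $\Pi_1$. These assignments use at most half of the Kraft sum, so they extend to a code.

*The term $\kappa$.* If $b\ge b_0$, apply Lemma 5 with $m'=m-k+1$. Every input in its support has $K^*\le\kappa$, since any witness is exact for a copy of $u$. If $b<b_0$, then $\kappa=O(m)$ and the next term dominates.

For the other terms, define $p^{(t)}(j)=(1+tw(j))/n$. This distribution has distance $t$ from $u$, and $w$ is an exact witness for it. Call $p^{(1/4)}$ *close* and $p^{(1/4+\varepsilon)}$ *distant*. Their KL divergence is $O(\varepsilon^2)$. All inputs below have $K^*\le2$.

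*The term $m\ln(1/\delta)$.* Take $k-1$ copies of $u$ and $m'=m-k+1\ge4$ distant candidates. If a distant candidate $i$ were changed to a close one, $\Pr(i\notin M)$ would be at most $\delta$. The chain rule and data processing for KL divergence give, on the unchanged input,
$$C\varepsilon^2\,\mathbb EN_i\ge\Pr(i\notin M)\ln(1/\delta)-\ln2.$$
These probabilities sum to at least $0.9(m'-1)\ge0.675m'$. Summing over $i$ gives the bound.

*The term $m\ln k$.* We may assume that $k$ exceeds a large constant. Make each candidate close with probability $k/(2m)$, independently, and distant otherwise. With probability at least $0.99$, at most $k$ candidates are close, and a correct output then contains all of them. So $M$ contains all close candidates with probability at least $0.89$.

Let $S_i$ be the log-likelihood ratio of distant to close, computed from all samples of candidate $i$. Given that $i$ is distant, Wald's identity gives $\mathbb ES_i\le C\varepsilon^2\mathbb EN_i$. Also $\mathbb Ee^{-S_i}\le1$. Hence
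$$\mathbb E\sum_{i\text{ distant}}\max\{S_i,0\}\le C\varepsilon^2\,\mathbb EN+m.$$

Suppose $\mathbb EN\le cm\ln k/\varepsilon^2$ for a small constant $c$. By Markov's inequality, with probability at least $0.99$ at most $m/4$ distant candidates have $S_i>\frac12\ln k$. So with probability at least $0.98$, at least $m-2k-m/4\ge m/4$ candidates outside $M$ have $S_i\le\frac12\ln k$.

Given the transcript, the candidates' types are independent, and each of these candidates is close with probability at least $\sqrt k/(4m)$. Thus $M$ contains all close candidates with probability at most $0.02+e^{-\sqrt k/16}<0.89$, a contradiction.

*The term $kn$.* Pair up the bins within each half. For each of the first $k$ candidates, start from $p^{(1/4)}$ and move mass $16\varepsilon/n$ within every pair, in independent random directions. The distance remains $1/4$, and $w$ remains exact. Let all other candidates equal $p^{(1/2)}$. A correct output consists of the first $k$ candidates and reconstructs each of them.

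Two perturbations within $\varepsilon$ of the same estimate differ in fewer than $1/16$ of the pairs. So an estimate is accurate for only an $e^{-\Omega(n)}$ fraction of the perturbations. Each sample carries $O(\varepsilon^2)$ mutual information about the perturbation. By Fano's inequality, $cn/\varepsilon^2$ samples allow reconstruction with probability at most $1/2$. Hence $\Pr(N_i>cn/\varepsilon^2)\ge0.4$ for every $i\le k$, which gives the last term. ∎

## 6. Related Work

**Distance Estimation and Tolerant Testing.** Valiant and Valiant [2], Jiao, Han and Weissman [3], and Hao and Orlitsky [4] developed rate-optimal estimators for one $\ell_1$ distance. Canonne, Jain, Kamath and Li [14] determined the cost of tolerant identity testing up to a logarithm. All of these concern a single candidate. Lemma 4 follows the moment-matching method used in this literature and by Cai and Low [15]. We need priors with small fourth moments so that they survive thinning.

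**Top-$k$ Selection.** For arms with scalar means, the term $m\ln(k/\delta)/\varepsilon^2$ appears in Kalyanakrishnan et al. [5], and Chen, Li and Qiao [16] give nearly instance-optimal bounds. In our problem, the statistic that reveals an arm's quality must itself be learned.

**Witnesses and Betting.** Our witnesses are the Scheffé sets used in density estimation [17]. Bun, Desai and Ferreira Pinto [18] study testing against a given class of distinguishers. Shekhar and Ramdas [6] learn a witness online inside a betting test and relate its stopping time to regret. Our weight update is the specialist update of Freund, Schapire, Singer and Warmuth [7]. What we add is the use of one set of weights across many separately valid tests, together with random audits that turn those tests into an optimal selection procedure.

**Structured Collections.** Jain and Orlitsky [8] learn low-rank probability matrices from nearly linearly many samples by spectral methods. The proposal step of Section 4 uses the same kind of normalized spectral estimate. Kumar, Pote and Scarlett [19] cluster distributions under a promise on the cluster structure. Our guarantees cover every candidate and need no promise. The encoding in Corollary 1(d) is in the spirit of the spanning trees of Chazelle and Welzl [20].

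## 7. Conclusion and Future Work

The guarantees of HistSim can be achieved at a cost governed by the description length of the witnesses. For structured collections, this replaces the product of the number of candidates and the number of bins by a quantity close to their sum.

Theorem 3(a) establishes optimality in the worst case over codes, and a particular code may admit a better bound. For low rank, logarithmic gaps remain. It is also open whether the $\ell_1$ approximation allowed in Corollary 1(a) can be handled in polynomial time at the same sample cost. Our results count samples, and we have not evaluated an implementation.

## References

[1] S. Macke, Y. Zhang, S. Huang, A. Parameswaran. Adaptive sampling for rapidly matching histograms. arXiv:1708.05918.

[2] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[3] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. arXiv:1705.00807.

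[4] Y. Hao, A. Orlitsky. Unified sample-optimal property estimation in near-linear time. arXiv:1911.03105.

[5] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[6] S. Shekhar, A. Ramdas. Nonparametric two-sample testing by betting. IEEE Trans. Inf. Theory, 2024.

[7] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[8] A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. NeurIPS, 2020.

[9] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

[10] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

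[13] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[14] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. arXiv:2106.13414.

[15] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

[16] L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. arXiv:1702.03605.

[17] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[18] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[19] G. Kumar, Y. Pote, J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376.

[20] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom., 1989.

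## Appendix A. Extensions

**Shuffled Tables.** The system in [1] reads a randomly permuted table without replacement. Independent samples can be simulated from such a table.

Attach an independent rate-one Poisson process to every row. In time order, the events belonging to a candidate are independent uniform draws from its rows. The order in which rows first appear is a uniform permutation, independent of the sorted first-appearance times. We may therefore use the table's shuffle as this order and generate all the times ourselves. The first $t$ draws for a candidate involve at most its first $t$ rows, so our upper bounds also bound the number of tuples used.

**Rare Candidates.** The formulation in [1] exempts candidates below a selectivity threshold from Guarantee 1. Its pruning stage can be run first, on separate samples, with failure probability $\delta/3$. Running CertSim on the survivors with parameter $2\delta/3$ then gives exactly the conclusion of Theorem 2 of [1].

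**Unstructured Collections.** Run CertSim and any other correct algorithm with parameter $\delta/2$ each, alternate their samples, and return the first answer. The combination is $\delta$-correct and costs at most about twice as much as the cheaper of the two. In particular, it retains the logarithmic saving of [2, 3, 4] on collections with no short certificate.
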